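\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\def\defeq{\overset{\Delta}{=}}
\def\dd{\,\mathsf{d}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\ind{\mathbf{1}}
\def\oW{\overline{W}}
\def\of{\overline{f}}
\def\oL{\overline{\Lambda}}
\def\oB{\overline{B}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{tdef}{Definition}[section]
\newtheorem{example}{Example}[section]
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:}\ }{\hfill$\square$\par\medskip}

\title{An Elementary Proof of the Finite Reduction for\\ Contract Fulfillment in Second Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A bidder in time varying second price auctions must meet, in
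  expectation, several impression quotas with different deadlines and
  overlapping targets. Kinnear, Mazumdar and Marbach used the maximum
  principle to reduce this problem to a finite convex program. We give
  a short proof of their theorem for supply curves that are continuous
  and strictly increasing in the bid and integrable in time. It rests
  on one observation: a bidder who buys $s$ items, in a market where
  only $w$ items cost at most $u$, pays more than $u$ for at least
  $s-w$ of them. Integrating over $u$ gives exactly the objective of
  the finite program. No control theory, duality or differentiation is
  used. We also correct an index set and a conversion formula in the
  original statement.
\end{abstract}

\paragraph{keywords}
Real-time Bidding; Second Price Auction; Impression Contracts; Convex
Optimization; Layer Cake Formula

\section{Introduction}
Much of the advertising space on the internet is sold one impression
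at a time through real-time auctions. Advertisers often delegate the
bidding to a Demand Side Platform (DSP), which promises each of them a
number of suitable impressions by a deadline. Prices and traffic change
during the day, and one impression may suit several advertisers. The
DSP must therefore plan, for every instant, how much to bid and which
contract to serve.

For second price auctions, Kinnear, Mazumdar and Marbach
\cite[Theorem~6.1]{kmm20} showed that this infinite dimensional
problem has a finite answer. Between consecutive deadlines it suffices
to use one bid and one allocation for each type of item, and these can
be read off from a convex program. This paper gives a direct proof of
that theorem.

\subsection{Literature Review}
The proof in \cite{kmm20} has several stages. Bids are made uniform
across contracts, and a regular optimal control is shown to exist. The
maximum principle then yields a vector of ``pseudo-bids'', from which a
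piecewise constant solution is built. Finally, the pseudo-bids are
matched with the dual variables of the finite program, and a
sufficiency theorem from optimal control is applied. The same authors
later treated first and second price auctions together by convex
duality \cite{kmm21}, again through pseudo-bids; see also
\cite{kinnear22,kmm24}. We know these three later works only in
summary, and have not compared their proofs with ours line by line.

The closest precursor of our argument is the study of the static
problem by Tillberg, Marbach and Mazumdar \cite{tmm20}. Their
Propositions~2 and~10 bound from below the cost of a mixed strategy on
one targeting group and on finitely many groups. Our
Proposition~\ref{prop:pool} is a bound of the same kind, with a
continuum of instants in place of the groups.

Averaging an arbitrary policy over blocks of time is also a known
device. Aseri et al.\ \cite[Theorem~1]{aseri18} combine it with
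Jensen's inequality, in a procurement model whose cost curve is fixed
within each block. Here the curve changes within a block, and a
constant acquisition rate need not be optimal
(Example~\ref{ex:rate}).

Our tools are classical. Formula \eqref{eqn:layer} below is the layer
cake formula. In auction theory it is Myerson's payment identity
\cite{myerson81}, which is used in this form in, e.g., \cite{kkw14}.
Reducing an inequality for convex functions to the functions
$s \mapsto (s-a)^+$ goes back to Hardy, Littlewood and P\'olya
\cite{hlp29}.

\subsection{Contributions}
We replace the stages listed above by one identity
(Proposition~\ref{prop:layer}) and one inequality
(Proposition~\ref{prop:pool}), using only Tonelli's theorem and the
usual convergence theorems for integrals. The inequality compares
\emph{every} policy of finite cost with a piecewise constant one that
makes the same deliveries. We therefore need not know that an optimal
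control exists or what conditions it satisfies. No multiplier appears,
and so no constraint qualification or adequate supply condition is
required.

The result itself belongs to \cite{kmm20}. We prove its three
assertions: convexity of the finite program, optimality for the bidding
problem, and optimality for the convex reformulation of that problem.
The printed statement needs two corrections. An inequality in an index
set is reversed (Remark~\ref{rem:index}), and the formula for the
acquisition rates is false as written (Example~\ref{ex:rate}). The
formulas for the bids and allocations are unchanged.

\subsection{Outline}
Section~\ref{sec:supply} describes the market and proves the identity
and the inequality. Section~\ref{sec:contracts} states the continuous
time problems. Section~\ref{sec:solution} proves the main result,
Theorem~\ref{thm:main}. The Appendix proves a supplementary existence
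statement, on which the theorem does not depend.

\section{Supply Curves and Acquisition Costs}
\label{sec:supply}
We write $[N]=\{1,\dots,N\}$ and $a^+=\max(a,0)$, and we set $0/0=0$
and $0\cdot\infty=0$.

\subsection{Market Model}
Bids take values in a set $\X$, which is either $[-\infty,\infty)$ or
$[-\infty,\infty]$. The bid $-\infty$ wins nothing, and the bid
$+\infty$, if allowed, wins everything. Our arguments cover both
choices. Nonnegative bids are discussed in Remark~\ref{rem:nonneg}.

\begin{tdef}[Supply Curve, Cost Curve]
  \label{def:supply}
  For an item type $j\in[M]$, the supply curve $W_j(x,t)$ is the
  expected rate of wins under the bid $x$ at time $t\in[0,T]$. It is
  continuous and strictly increasing in $x$, with limits
  $W_j(-\infty,t)=0$ and $W_j(+\infty,t)=B_j(t)<\infty$. For each
  $x\in\X$ it is integrable in $t$. The second price cost curve and the
  cost of acquisition are
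  \[
    f_j(x,t)\defeq\int_{(0,x]}v\dd W_j(v,t),\qquad
    \Lambda_j(s,t)\defeq f_j\bigl(W_j^{-1}(s,t),t\bigr),
    \quad s\in W_j(\X,t).
  \]
  The Stieltjes integral and the inverse refer to the first argument,
  and $f_j(x,t)=0$ for $x\le0$.
\end{tdef}

This is the model of \cite[Definition~2.1]{kmm20} without its
differentiability and decay rate conditions. Integrability in $t$ is
implicit there, since the finite program is defined through these
integrals. Being continuous in $x$ and measurable in $t$, the function
$W_j$ is jointly measurable.

For the rest of this section, fix a type $j$, drop it from the
notation, and fix an interval $I\subseteq[0,T]$ of positive length. Put
\begin{equation}
  \label{eqn:bars}
  \oW(x)\defeq\int_I W(x,t)\dd t,\qquad
  \of(x)\defeq\int_I f(x,t)\dd t,\qquad
  \oL\defeq\of\circ\oW^{-1}.
\end{equation}
The function $\oW$ is strictly increasing, and it is continuous on $\X$
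by dominated convergence. By monotone convergence its supremum is
$\oB\defeq\int_IB(t)\dd t$. Hence the domain $\oW(\X)$ of $\oL$ is
$[0,\oB]$ if $+\infty\in\X$, and $[0,\oB)$ otherwise.

\subsection{Counting Expensive Items}
A bill can be totalled by counting the items that cost more than $u$
and integrating this count over $u\ge0$. We do so first for a single
bid, and then for an arbitrary policy.

\begin{prop}[Cost Formula]
  \label{prop:layer}
  For $x\in\X$ and $s\in\oW(\X)$,
  \begin{align}
    f(x,t)&=\int_0^\infty\bigl(W(x,t)-W(u,t)\bigr)^+\dd u,
    \label{eqn:layer}\\
    \oL(s)&=\int_0^\infty\bigl(s-\oW(u)\bigr)^+\dd u.
    \label{eqn:hinge}
  \end{align}
  In particular, $\oL$ is convex and nondecreasing.
\end{prop}

\begin{pf}
  Insert $v=\int_0^\infty\ind[u<v]\dd u$ into the definition of $f$.
  Tonelli's theorem gives
  \[
    f(x,t)=\int_0^\infty\ind[u<x]\bigl(W(x,t)-W(u,t)\bigr)\dd u,
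  \]
  which is \eqref{eqn:layer} by monotonicity. Integrating over $t\in I$
  gives the same formula with $\of,\oW$ in place of $f,W$. Taking
  $x=\oW^{-1}(s)$ yields \eqref{eqn:hinge}, whose integrand is convex
  and nondecreasing in $s$.
\end{pf}

\begin{prop}[A Constant Bid Is Cheapest]
  \label{prop:pool}
  Let $x_i:I\to\X$ and $\gamma_i:I\to[0,1]$ be finitely many measurable
  functions with $\sum_i\gamma_i(t)\le1$. Denote the supply won and its
  cost by
  \[
    s\defeq\int_I\sum_i\gamma_i(t)W(x_i(t),t)\dd t,\qquad
    J\defeq\int_I\sum_i\gamma_i(t)f(x_i(t),t)\dd t.
  \]
  If $J<\infty$, then $s\in\oW(\X)$ and $J\ge\oL(s)$.
\end{prop}

\begin{pf}
  For $0\le u<\infty$, consider the supply won at prices above $u$:
  \[
    n(u)\defeq\int_I\sum_i\gamma_i(t)
    \bigl(W(x_i(t),t)-W(u,t)\bigr)^+\dd t\ \ge\ 0.
  \]
  Dropping the positive part and using $\sum_i\gamma_i\le1$ gives
  $n(u)\ge s-\oW(u)$. By \eqref{eqn:layer} and Tonelli's theorem,
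  \begin{equation}
    \label{eqn:key}
    J=\int_0^\infty n(u)\dd u\ \ge\
    \int_0^\infty\bigl(s-\oW(u)\bigr)^+\dd u.
  \end{equation}
  By \eqref{eqn:hinge}, it only remains to check that $s\in\oW(\X)$.
  Since $J<\infty$, \eqref{eqn:key} forces $s<\infty$. The integrand
  defining $s$ is at most $B(t)$, and strictly less if
  $+\infty\notin\X$. Thus $s\le\oB$, with strict inequality in that
  case.
\end{pf}

\section{Management of Impression Contracts}
\label{sec:contracts}
There are $N$ contracts, with deadlines
$0=T_0<T_1\le\dots\le T_N=T$. Contract $i$ requires $C_i\ge0$ items,
with types in a nonempty set $\A_i\subseteq[M]$. The contracts that
accept type $j$ form the nonempty set $\B_j\defeq\{i:j\in\A_i\}$, and
$T^j\defeq\max_{i\in\B_j}T_i$.

A policy consists of measurable functions $x_{ij}(t)\in\X$ and
$\gamma_{ij}(t)$, defined for $j\in\A_i$ and $t<T_i$. When an item of
type $j$ arrives at time $t$, the DSP bids $x_{ij}(t)$ on behalf of
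contract $i$ with probability $\gamma_{ij}(t)$. The bidding problem is
\begin{equation}
  \label{eqn:P}
  \begin{aligned}
    \underset{x,\gamma}{\text{minimize}}\quad
    &\sum_{i=1}^N\sum_{j\in\A_i}\int_0^{T_i}
      \gamma_{ij}(t)f_j(x_{ij}(t),t)\dd t\\
    \text{subject to}\quad
    &\sum_{j\in\A_i}\int_0^{T_i}
      \gamma_{ij}(t)W_j(x_{ij}(t),t)\dd t\ge C_i,\\
    &\sum_{i\in\B_j:\,t<T_i}\gamma_{ij}(t)\le1,\qquad
      \gamma_{ij}(t)\ge0.
  \end{aligned}
  \tag{$P$}
\end{equation}
Its reformulation uses measurable acquisition rates $s_j(t)$, for
$t<T^j$, and delivery rates $r_{ij}(t)$:
\begin{equation}
  \label{eqn:Pcvx}
  \begin{aligned}
    \underset{s,r}{\text{minimize}}\quad
    &\sum_{j=1}^M\int_0^{T^j}\Lambda_j(s_j(t),t)\dd t\\
    \text{subject to}\quad
    &\sum_{j\in\A_i}\int_0^{T_i}r_{ij}(t)\dd t\ge C_i,\\
    &\sum_{i\in\B_j:\,t<T_i}r_{ij}(t)=s_j(t)\in W_j(\X,t),\qquad
      r_{ij}(t)\ge0.
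  \end{aligned}
  \tag{$P_{\mathrm{cvx}}$}
\end{equation}
These are the problems of the same names in \cite{kmm20}, with the
state equations integrated. We do not assume that they are equivalent;
the equality of their values is part of what we prove.

\section{Solution by a Finite Program}
\label{sec:solution}
Let $I_k\defeq[T_{k-1},T_k)$, and define the set of \emph{cells} and
the contracts eligible in each cell by
\[
  \K\defeq\{(j,k):T_{k-1}<T_k\le T^j\},\qquad
  \B_{jk}\defeq\{i\in\B_j:T_i\ge T_k\}.
\]
Empty intervals, which come from repeated deadlines, are thus left out,
and all pairs $(j,k)$ below are cells. For $t\in I_k$ we have
$\{i\in\B_j:t<T_i\}=\B_{jk}$, so the costs and deliveries in
\eqref{eqn:P} and \eqref{eqn:Pcvx} split into sums over cells.

Let $\oW_{jk},\of_{jk},\oL_{jk}$ be the functions \eqref{eqn:bars} for
type $j$ and the interval $I_k$. The finite program is
\begin{equation}
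  \label{eqn:Pstar}
  \begin{aligned}
    \underset{s,r}{\text{minimize}}\quad
    &\sum_{(j,k)\in\K}\oL_{jk}(s_j[k])\\
    \text{subject to}\quad
    &\sum_{j\in\A_i}\ \sum_{k:\,T_k\le T_i}r_{ij}[k]\ge C_i,\\
    &\sum_{i\in\B_{jk}}r_{ij}[k]=s_j[k]\in\oW_{jk}(\X),\qquad
      r_{ij}[k]\ge0.
  \end{aligned}
  \tag{$P^\star$}
\end{equation}
The \emph{value} of a problem is the infimum of its objective over its
feasible points, or $+\infty$ if there are none.

\begin{thm}[Finite Reduction]
  \label{thm:main}
  Let the supply curves satisfy Definition~\ref{def:supply}. Then
  \eqref{eqn:Pstar} is convex, and \eqref{eqn:P}, \eqref{eqn:Pcvx} and
  \eqref{eqn:Pstar} have the same value. Given any solution
  $(s_j[k],r_{ij}[k])$ of \eqref{eqn:Pstar}, put
  \begin{equation}
    \label{eqn:bids}
    x_j[k]\defeq\oW_{jk}^{-1}(s_j[k]),\qquad
    \gamma_{ij}[k]\defeq r_{ij}[k]/s_j[k].
  \end{equation}
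  The policy with $x_{ij}(t)=x_j[k]$ and
  $\gamma_{ij}(t)=\gamma_{ij}[k]$ for $t\in I_k$ is globally optimal
  for \eqref{eqn:P}, and the rates
  \begin{equation}
    \label{eqn:rates}
    s_j(t)\defeq W_j(x_j[k],t),\qquad
    r_{ij}(t)\defeq\gamma_{ij}[k]\,s_j(t),\qquad t\in I_k,
  \end{equation}
  are globally optimal for \eqref{eqn:Pcvx}.
\end{thm}

\begin{pf}
  The objective of \eqref{eqn:Pstar} is convex by
  Proposition~\ref{prop:layer}, each $\oW_{jk}(\X)$ is an interval, and
  the other constraints are linear. We now carry feasible points around
  the three problems without raising the cost.

  \medskip\noindent\emph{Step 1: from \eqref{eqn:Pstar} to
  \eqref{eqn:Pcvx}, at equal cost.}
  Apply \eqref{eqn:bids} and \eqref{eqn:rates} to a feasible point. If
  $s_j[k]=0$, then $x_j[k]=-\infty$ and all rates and costs in that cell
  vanish. Otherwise $s_j(t)>0$ on $I_k$ and $\sum_i\gamma_{ij}[k]=1$.
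  In both cases $\sum_ir_{ij}(t)=s_j(t)$, and
  \[
    \int_{I_k}r_{ij}(t)\dd t=\gamma_{ij}[k]\,s_j[k]=r_{ij}[k],\qquad
    \int_{I_k}\Lambda_j(s_j(t),t)\dd t=\of_{jk}(x_j[k])=\oL_{jk}(s_j[k]).
  \]

  \noindent\emph{Step 2: from \eqref{eqn:Pcvx} to \eqref{eqn:P}, at
  equal cost.}
  Given feasible rates, put $x_{ij}(t)=W_j^{-1}(s_j(t),t)$ and
  $\gamma_{ij}(t)=r_{ij}(t)/s_j(t)$. The bids are measurable, because
  $x_{ij}(t)\le a$ exactly when $s_j(t)\le W_j(a,t)$. The sum
  $\sum_i\gamma_{ij}(t)$ is $1$ if $s_j(t)>0$ and $0$ otherwise. Since
  $\Lambda_j(0,t)=0$, in both cases
  \[
    \gamma_{ij}(t)W_j(x_{ij}(t),t)=r_{ij}(t),\qquad
    \sum_i\gamma_{ij}(t)f_j(x_{ij}(t),t)=\Lambda_j(s_j(t),t).
  \]
  Applied to the rates \eqref{eqn:rates}, this step returns the
  piecewise constant policy in the statement.

  \medskip\noindent\emph{Step 3: from \eqref{eqn:P} to
  \eqref{eqn:Pstar}, at no greater cost.}
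  Given a feasible policy of finite cost, record its totals:
  \[
    r_{ij}[k]=\int_{I_k}\gamma_{ij}(t)W_j(x_{ij}(t),t)\dd t,\qquad
    s_j[k]=\sum_{i\in\B_{jk}}r_{ij}[k].
  \]
  These meet the quotas because the policy does. By
  Proposition~\ref{prop:pool}, $s_j[k]\in\oW_{jk}(\X)$ and the policy
  pays at least $\oL_{jk}(s_j[k])$ in the cell $(j,k)$.

  \medskip
  Policies of infinite cost do not affect the value of \eqref{eqn:P},
  so the three steps show that the three values agree. Steps~1 and~2
  turn a solution of \eqref{eqn:Pstar} into feasible points of
  \eqref{eqn:Pcvx} and \eqref{eqn:P} that attain this common value.
\end{pf}

The proof is now complete. The remainder of the section relates our
statement to that of \cite{kmm20}.

\begin{remark}[Eligible Contracts]
  \label{rem:index}
  In \cite{kmm20} the set of contracts active in period $k$ is printed
  as $\{i:T_i\le T_k\}$. It is introduced as the discrete form of
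  $\{i:t<T_i\}$, so $T_i\ge T_k$ is evidently intended. With the printed
  set, a delivery $r_{ij}[k]$ with $T_k<T_i$ would count towards a quota
  without being paid for.
\end{remark}

The other correction concerns \eqref{eqn:rates}. In its place,
\cite[Theorem~6.1]{kmm20} has $s_j(t)=s_j[k]$ and
$r_{ij}(t)=r_{ij}[k]$, which equates rates with totals. If $W_j$ does
not depend on $t$ within $I_k$, then \eqref{eqn:rates} is that formula
divided by the length of $I_k$. In general, dividing by the length is
not enough.

\begin{example}[Constant Rates Need Not Be Optimal]
  \label{ex:rate}
  Take $N=M=1$, $T_1=C_1=1$ and $W(x,t)=2/(1+e^{t-x})$. These data
  satisfy Definition~2.1 and Assumption~5.1 of \cite{kmm20}. As $\oL$ is
  nondecreasing, $s[1]=r[1]=1$ solves \eqref{eqn:Pstar}. For every
  $u\ge0$,
  \[
    \int_0^1\bigl(1-W(u,t)\bigr)^+\dd t\ \ge\ \bigl(1-\oW(u)\bigr)^+.
  \]
  The inequality is strict for $0<u<1$, since $1-W(u,t)$ changes sign at
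  $t=u$. Integrating over $u$ and using Proposition~\ref{prop:layer}
  gives $\int_0^1\Lambda(1,t)\dd t>\oL(1)$. Hence $s(t)\equiv1$ is not
  optimal for \eqref{eqn:Pcvx}.
\end{example}

\begin{remark}[Nonnegative Bids]
  \label{rem:nonneg}
  If $x_j[k]<0$, then $s_j[k]<\oW_{jk}(0)$ and the cell costs nothing.
  Bidding $0$ with probabilities $r_{ij}[k]/\oW_{jk}(0)$ makes the same
  deliveries, also at no cost. After this change the policy is
  feasible, and therefore optimal, for \eqref{eqn:P} restricted to
  nonnegative bids.
\end{remark}

Like the original theorem, Theorem~\ref{thm:main} starts from a
solution of \eqref{eqn:Pstar}. The adequate supply condition of
\cite[Assumption~5.1]{kmm20} guarantees that there is one, and this too
can be seen without control theory.

\begin{prop}[Existence]
  \label{prop:exist}
  In the setting of Theorem~\ref{thm:main}, let
  $\tau_j\defeq\min_{i\in\B_j}T_i$ and suppose that
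  $\int_0^{\tau_j}B_j(t)\dd t>\sum_{i\in\B_j}C_i$ for every $j$. Then
  \eqref{eqn:Pstar} has a solution with $x_j[k]<\infty$ in every cell.
\end{prop}

\noindent The proof is given in Appendix~\ref{sec:proofs}.

\section{Conclusion}
Between two deadlines, the contracts are indifferent to when an item
arrives. In a second price auction, a constant bid collects exactly the
cheapest items of that period. Inequality \eqref{eqn:key} makes this
precise, and the finite reduction follows by summing over periods and
types. The pseudo-bids of \cite{kmm20} give further information on how
the bids in different cells are related, but the reduction does not
depend on them.

\appendix
\section{Supplementary Proof}
\label{sec:proofs}

\begin{pf}[Proof of Proposition \ref{prop:exist}]
  Call a cell $(j,k)$ \emph{early} if $T_k\le\tau_j$, so that
  $\B_{jk}=\B_j$. By monotone convergence there is a finite $b\ge0$ for
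  which the capacities $w_{jk}\defeq\oW_{jk}(b)$ satisfy
  \begin{equation}
    \label{eqn:room}
    \sum_{k:\,(j,k)\text{ early}}w_{jk}\ \ge\ \sum_{i\in\B_j}C_i
    \qquad\text{for every }j.
  \end{equation}
  By \eqref{eqn:hinge}, the difference quotients of $\oL_{jk}$ lie in
  $[0,b]$ on $[0,w_{jk}]$, and are at least $b$ to the right of
  $w_{jk}$.

  Let $F$ be the set of feasible points with $s_j[k]\le w_{jk}$ in every
  cell. It is compact, and the objective is continuous on it. It is
  nonempty: assign one acceptable type to each contract and use
  \eqref{eqn:room} to serve all contracts from early cells. So the
  objective attains a minimum on $F$.

  Now take any feasible point, and decrease its deliveries until every
  quota is met with equality. The cost does not rise, and now
  $\sum_ks_j[k]\le\sum_{i\in\B_j}C_i$. By \eqref{eqn:room},
  \[
    \sum_k\bigl(s_j[k]-w_{jk}\bigr)^+\ \le\
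    \sum_{k:\,(j,k)\text{ early}}\bigl(w_{jk}-s_j[k]\bigr)^+.
  \]
  All supply above capacity can therefore be moved into unused capacity
  in early cells of the same type, while serving the same contracts.
  Each unit moved saves at least $b$ and costs at most $b$, and the
  resulting point lies in $F$. Thus a minimizer over $F$ solves
  \eqref{eqn:Pstar}, and its bids are at most $b$.
\end{pf}

\end{document}
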